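\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\fP}{\mathfrak{P}}
\newcommand{\fQ}{\mathfrak{Q}}
\newcommand{\fU}{\mathfrak{U}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\SP}{\mathbf{\Sigma}^1_2}
\newcommand{\cat}{{}^\frown}
\newcommand{\wH}{\widehat H}
\DeclareMathOperator{\st}{st}
\numberwithin{equation}{section}

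\begin{document}

\title{Undominated Robust Maximizers in\\ Discrete-Time Markets with Friction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A strategy that maximizes worst-case expected utility may be dominated: another
one can be at least as good under every prior and better under some. We ask
whether this can be avoided in the quasi-sure framework of Neufeld and
\v{S}iki\'c, where the objective is concave, bounded above, and satisfies an
interior-point condition and a no-arbitrage condition. If the objective and the
value functions are Borel, we construct an undominated maximizer that solves the
Bellman equations. This covers Borel objectives over two periods, and continuous
objectives over any finite horizon when the state space is compact and the sets
of priors have closed graph. Without the Borel condition, the existence statement
is equivalent to the Lebesgue measurability of all $\SP$ sets, and is therefore
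independent of ZFC. The equivalence already holds for a single three-period
market with one asset, proportional transaction costs and exponential utility.
\end{abstract}

\section{Introduction}

An investor who is unsure of her model can choose a trading strategy $H$ by solving
\begin{equation}\label{eq:problem}
\sup_{H\in\cH}\,\inf_{P\in\fP}E^P[\Psi(H)].
\end{equation}
Here $\fP$ is a set of priors, and $\Psi(H)$ is, for instance, the utility of
terminal wealth after trading costs. Neufeld and \v{S}iki\'c \cite{NS} proved that
the supremum is attained for a large class of concave objectives, without assuming
a reference measure for $\fP$.

One works with a set of priors because any of them might be the true law. The
criterion \eqref{eq:problem}, however, only records the worst of them. A maximizer
$H$ can therefore be \emph{dominated}: there may be a strategy $H'$ with
\begin{equation}\label{eq:dom}
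E^P[\Psi(H')]\ge E^P[\Psi(H)]\quad\text{for all }P\in\fP
\end{equation}
and strict inequality for some $P$. The investor then has no reason to use $H$.
Solving the Bellman equations does not protect her. In the market with transaction
costs of Example~\ref{ex:market}, there are nodes where every position in $[0,1]$
solves them, while every position below $1$ leads to a dominated strategy.

We determine when \eqref{eq:problem} has an undominated maximizer. Under the
assumptions of \cite{NS}, we construct one that also solves the Bellman equations,
provided that the objective and the value functions are Borel. For general data we
obtain the same conclusion if all $\SP$ sets are Lebesgue measurable. This axiom
cannot be weakened: there is a three-period market with proportional transaction
costs that has an undominated maximizer if and only if the axiom holds.

The order \eqref{eq:dom} is Bewley's model of Knightian uncertainty \cite{Bewley},
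and its joint use with the worst-case criterion is axiomatized in \cite{GMMS}. In
statistical language, we are looking for an admissible minimax rule \cite{Wald}.
The closest earlier results are those of Iancu and Trichakis \cite{IT} for static
robust linear programs, of Bertsimas, ten Eikelder, den Hertog and Trichakis
\cite{BEHT} for two-stage linear programs with fixed recourse, and of Abate,
Badings, De Giacomo and Fabiano \cite{ABGF} for finite robust Markov decision
processes. The existence theorems of the quasi-sure literature, such as
\cite{BCK,CF,NS,NS2,Nutz}, concern \eqref{eq:problem} alone. Some use additional
axioms as sufficient conditions, namely medial limits in \cite{BCK} and projective
determinacy in \cite{CF}. We know of no earlier result on undominated maximizers in
this setting.

With countably many priors, one would break ties by maximizing a strictly positive
mixture of them. In general, no mixture accounts for every prior. The value
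functions do not contain the missing information either; see
Example~\ref{ex:blind}. We therefore add a forward pass to the backward recursion.
The investor carries a well-ordered list of priors and optimizes them
lexicographically. Such lists are familiar from stepwise Bayes procedures
\cite{Brown,Hsuan} and from lexicographic probability systems \cite{BBD}. At each
node she proposes a central point of the convex set of optimal actions. If
appending further priors can rule this point out, she appends them and tries again.
This step borrows from the center-of-gravity method \cite{Newman}. Infinitely many
failures lower the dimension of the set, so the lengths of the lists can be fixed
in advance and all choices can be made measurably. The resulting strategy has, for
every prior $P$, a list ending with $P$ for which it is optimal. This excludes
domination.

Section~\ref{sec:problem} contains the setting and the main results, and
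Section~\ref{sec:examples} the examples. Section~\ref{sec:lex} solves the
lexicographic problem for a given list. In Section~\ref{sec:multi} we carry out the
forward pass and prove the theorems. A lemma on $\SP$ sets is deferred to the
appendix.

\paragraph{Notation}
For $x=(x_0,\dots,x_{T-1})\in\R^{dT}$ we put $x^t=(x_0,\dots,x_{t-1})$, and likewise
for strategies. The total mass of a measure $Q$ is $|Q|$, and $0\cdot(-\infty)=0$.
We abbreviate ``universally measurable'' to u.m. Compositions of u.m.\ maps are
u.m., and so are integrals of u.m.\ functions against u.m.\ kernels
\cite[Propositions 7.44 and 7.46]{BS}.

\section{Optimization Problem}\label{sec:problem}

We use the framework of \cite{BN,NS}. Let $\Omega_1$ be Polish, let
$\Omega^t=\Omega_1^t$ carry its universal $\sigma$-field $\cF_t$, and put
$\Omega=\Omega^T$. For $t<T$, let $\omega^t\mapsto\fP_t(\omega^t)$ have analytic
graph and take nonempty values in the space $\fM_1(\Omega_1)$ of probability
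measures. The set $\fP$ consists of all products $P_0\otimes\dots\otimes P_{T-1}$
of u.m.\ kernels with $P_t(\omega^t)\in\fP_t(\omega^t)$. A property holds quasi
surely (q.s.) if it holds $P$-a.s.\ for every $P\in\fP$. The set $\cH$ consists of
all $H=(H_0,\dots,H_{T-1})$ with $H_t\colon\Omega^t\to\R^d$ u.m.

A function $g$ is lower semianalytic if all sets $\{g<c\}$ are analytic. The horizon
function of a proper, concave, upper-semicontinuous function $f$ is
$f^\infty(h)=\lim_n (f(x+nh)-f(x))/n$, where $x$ is any point with $f(x)>-\infty$.
The following are the hypotheses of \cite[Theorem 2.7]{NS}.

\begin{assumption}\label{ass}
The map $\Psi\colon\Omega\times\R^{dT}\to\R\cup\{-\infty\}$ has these properties.
\begin{enumerate}
\item[(1)] Each $\Psi(\omega,\cdot)$ is concave and upper-semicontinuous.
\item[(2)] $\Psi$ is bounded above.
\item[(3)] $\Psi$ is lower semianalytic.
\item[(4)] $\Psi$ is bounded below on $\Omega\times O$ for some open ball $O\subseteq\R^{dT}$.
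\item[(5)] (No arbitrage.) The set $\cK=\{H\in\cH\mid\Psi^\infty(H)\ge0\text{ q.s.}\}$ is linear.
\end{enumerate}
\end{assumption}

The value functions are defined by $\Psi_T=\Psi$ and
\[
\Phi_t(\omega^t,x^{t+1})=\inf_{P\in\fP_t(\omega^t)}E^P[\Psi_{t+1}(\omega^t,\cdot\,,x^{t+1})],
\]
where $\Psi_t(\omega^t,\cdot)$, for $t<T$, is the upper-semicontinuous hull of
$x^t\mapsto\sup_h\Phi_t(\omega^t,x^t,h)$.

\begin{definition}
A strategy $H\in\cH$ is \emph{undominated} if every $H'\in\cH$ that satisfies
\eqref{eq:dom} satisfies it with equality for all $P\in\fP$.
\end{definition}

A set is $\SP$ if it is the projection of the complement of an analytic set. We
consider a condition on the data and a set-theoretic axiom.
\begin{enumerate}
\item[(B)] The functions $\Psi$ and $\Phi_t$, $2\le t\le T-1$, are Borel.
\item[(M)] Every $\SP$ subset of $[0,1]$ is Lebesgue measurable.
\end{enumerate}
For $T\le2$, condition (B) only asks that $\Psi$ be Borel. Our main results are the
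following.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, together with {\rm(B)} or {\rm(M)}. Then
\eqref{eq:problem} has an undominated maximizer $\wH\in\cH$ that satisfies the
Bellman equations
\begin{equation}\label{eq:bellman}
\Phi_t(\wH^{t+1})=\Psi_t(\wH^t)\quad\text{q.s.},\qquad t=0,\dots,T-1.
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:sharp}
For every $\kappa\in(0,1)$ there is a three-period market with one asset,
proportional transaction costs at rate $\kappa$, bounded Borel prices, a bounded
Borel endowment and exponential utility, such that Assumption~\ref{ass} holds and an
undominated maximizer exists if and only if {\rm(M)} holds. In this market
$\Omega_1=[-1,1]$ and $\fP_t\equiv\fM_1(\Omega_1)$.
\end{theorem}

\begin{remark}
Hence the statement ``Assumption~\ref{ass} guarantees an undominated maximizer'' is
equivalent to (M). This axiom follows from Martin's axiom together with the negation
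of the continuum hypothesis \cite{MS}. It fails in the constructible universe
\cite[Corollary 25.28]{Jech}. So the statement is independent of ZFC, provided ZFC
is consistent. It does not follow from the continuum hypothesis or from the
existence of medial limits, since both hold in the constructible universe.
\end{remark}

We also obtain a complete class theorem.

\begin{corollary}
Let Assumption~\ref{ass} hold. Assume {\rm(M)}, or assume that $T\le2$ and $\Psi$ is
Borel. If $H\in\cH$ has a bounded Borel payoff $\Psi(H)$, then some undominated
$H'\in\cH$ satisfies \eqref{eq:dom}.
\end{corollary}

\begin{proof}
The objective $\Psi(\omega,x)-\Psi(\omega,H(\omega))$ satisfies Assumption~\ref{ass}
and has the same undominated strategies as $\Psi$. Its robust value is at least $0$.
Apply Theorem~\ref{thm:main} to it.
\end{proof}

\section{Examples}\label{sec:examples}

\begin{example}\label{ex:blind}
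The value functions before time $T$ do not determine which maximizers are
undominated. Let $T=2$, $d=1$, $\Omega_1=\{0,1\}$ and $\fP_t\equiv\fM_1(\Omega_1)$.
Put $\Psi(\omega,x)=\omega_2\,g(x_0)$, where $g$ is concave and $g(y)=1-|y|$ for
$|y|\ge1$. Assumption~\ref{ass} holds with $\cK=\{H\mid H_0=0\}$. For every such $g$
we have $\Phi_1=\Psi_1=\Phi_0=\min\{0,1-|x_0|\}$, so $H$ is a maximizer exactly when
$|H_0|\le1$. It is undominated exactly when $H_0$ maximizes $g$. Any point of
$(-1,1)$ can be the unique maximizer of $g$.
\end{example}

\begin{example}
Suppose that $\Psi$ is jointly lower-semicontinuous and bounded on $\Omega\times O$
for every ball $O$, and that each $\fP_t$ is compact-valued and upper
hemicontinuous. Then (B) holds. Indeed, if $\Psi_{t+1}$ has these two properties,
then $E^P[\Psi_{t+1}(\omega^t,\cdot\,,x^{t+1})]$ is lower-semicontinuous in
$(\omega^t,x^{t+1},P)$ by \cite[Proposition 7.31]{BS}. By Berge's theorem $\Phi_t$
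inherits both properties, and so does $\sup_h\Phi_t$. The last function is finite and
concave in $x^t$, so it equals $\Psi_t$.

In particular, (B) holds if $\Omega_1$ is compact, the graphs of the $\fP_t$ are
closed and $\Psi$ is real-valued and continuous. Markets with proportional costs or
convex price impact are of this kind when prices, costs and utility are finite and
continuous.
\end{example}

\begin{example}\label{ex:market}
We now describe the markets used in Theorem~\ref{thm:sharp}. Let $T=3$, $d=1$,
$\Omega_1=[-1,1]$ and $\fP_t\equiv\fM_1(\Omega_1)$. As in \cite[Example 3.4]{NS}, the
gain of a strategy is
\[
G(H)=\sum_{t=0}^2\big(H_t(S_{t+1}-S_t)-\kappa S_t|H_t-H_{t-1}|\big),\qquad H_{-1}=0 .
\]
We take $\Psi(H)=-\exp(-G(H)-\xi)$. Put $\lambda=(1+\kappa)/(1-\kappa)$, so that
$\lambda-1=\kappa\lambda+\kappa$. Given a Borel set
$N\subseteq(0,1]\times[-1,1]\times(0,1]$, let $S_0=S_1=1$ and define
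$(S_2,S_3,\xi)$ by
\[
\begin{array}{l|cc}
 & \omega\notin N & \omega\in N\\ \hline
\omega_1\le0 & (1,1,0) & \\
\omega_1>0,\ \omega_2>0 & (\lambda,\lambda,1) & (\lambda,1,0)\\
\omega_1>0,\ \omega_2\le0 & (1,1,1) & (1,2,\kappa-1).
\end{array}
\]
Conditions (1)--(4) of Assumption~\ref{ass} are clear. Since $\fP$ contains all Dirac
measures, $\cK$ consists of the strategies with $G(H)\ge0$ everywhere. If $H\ne0$,
take the first $t$ with $H_t(\omega^t)\neq0$ for some $\omega^t$, and continue
$\omega^t$ by zeros. The price then stays constant after $t$, so $G(H)<0$ on this
path. Thus $\cK=\{0\}$.

Call $(\omega_1,\omega_2)$ \emph{safe} if $(\omega_1,\omega_2,\omega_3)\notin N$ for all
$\omega_3$, and set
\begin{align*}
A&=\{u\in(0,1]\mid (u,\omega_2)\text{ is safe for some }\omega_2>0\},\\
B&=\{u\in(0,1]\mid (u,\omega_2)\text{ is safe for some }\omega_2\le0\}.
\end{align*}
Every pair of $\SP$ subsets of $(0,1]$ arises in this way from some Borel set $N$,
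because all uncountable standard Borel spaces are isomorphic.
\end{example}

\begin{lemma}\label{le:forced}
Suppose that $A\cap B=\emptyset$ in Example~\ref{ex:market}. Then every undominated
maximizer $H$ satisfies $H_1\ge1$ on $A$ and $H_1=0$ on $B$.
\end{lemma}

\begin{proof}
The problem amounts to maximizing $\inf_\omega(G(H)+\xi)$. On $\{\omega_1\le0\}$ we
have $G(H)+\xi\le-\kappa|H_0|$. The strategy
$(0,0,\mathbf 1_{\{\omega_1>0,\,\omega_2\le0\}})$ achieves $G+\xi\ge0$ everywhere.
So every maximizer satisfies $G(H)+\xi\ge0$ and $H_0=0$.

Fix $u>0$ and write $a=H_1(u)$ and $b=H_2(u,\omega_2)$. Direct computation gives
\begin{align*}
\omega_2>0:&\quad G(H)\le\kappa\lambda b+b(S_3-\lambda),
 &&\text{with equality if }a\ge0\text{ and }b\le a,\\
\omega_2\le0:&\quad G(H)\le-\kappa b+b(S_3-1),
 &&\text{with equality if }0\le a\le b.
\end{align*}
Suppose that $(u,\omega_2)$ is not safe, and use $G(H)+\xi\ge0$ on $N$. For
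$\omega_2>0$ this gives $-\kappa b\ge0$, that is, $b\le0$. For $\omega_2\le0$ it gives
$(1-\kappa)(b-1)\ge0$, that is, $b\ge1$. In both cases, replacing $a$ by any
$a'\in[0,1]$ while keeping $b$ achieves equality above. It therefore does not lower
the gain for any $\omega_3$.

If $(u,\omega_2)$ is safe, then $G(H)\le\kappa\lambda a$ for $\omega_2>0$ and
$G(H)\le-\kappa|a|$ for $\omega_2\le0$, with equality if $b=a\ge0$.

Let $u\in A$ and $a<1$. Safe nodes exist, and they all have $\omega_2>0$ because
$u\notin B$. Replace $a$ by $1$, and replace $b$ by $1$ at the safe nodes. The new
strategy is u.m., since the safe nodes form a coanalytic set. Its gain is nowhere
smaller and somewhere larger, so $H$ is dominated. For $u\in B$ and $a\ne0$, argue in
the same way with $0$ in place of $1$.
\end{proof}

\begin{remark}
The recursion does not detect this. For $u\in A$ and $a\in[0,1]$, the best guaranteed
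value of $G+\xi$ is at least $1$ at the safe nodes. At the other nodes it is
$(1-\kappa)/2$ if $\omega_2>0$ and $(1-\kappa)^2$ if $\omega_2\le0$, and no $a\in\R$
does better there. Hence every $a\in[0,1]$ maximizes $\Phi_1(u,0,\cdot)$.
\end{remark}

\section{Lexicographic Model}\label{sec:lex}

In this section the list of measures is given and $\fP$ plays no role. We treat the
value functions as coordinates of the sample space, which makes every object Borel.

\subsection{Setup}

For $t<T$, let $\fU_t$ be the set of concave upper-semicontinuous functions
$f\colon\R^{dt}\times\R^d\to[-\infty,0]$ such that
\begin{equation}\label{eq:level}
\{(x,h)\mid |x|\le r,\ f(x,h)\ge-r\}\quad\text{is bounded for every }r\in\N.
\end{equation}
Then $f^+(x):=\max_hf(x,h)$ is upper-semicontinuous, and the set $M(f,x)$ of
maximizers is nonempty and compact whenever $f^+(x)>-\infty$ \cite[Theorem 1.17]{RW}.
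Let $\fU_T$ consist of all concave upper-semicontinuous
$f\colon\R^{dT}\to[-\infty,0]$, and put $f^+=f$ for these. With the Effros
$\sigma$-field of the hypographs, $\fU_t$ is a standard Borel space, and the
evaluations of $f$ and $f^+$ are jointly Borel. We write $z_s=(\omega_s,f_s)$ for the
points of $Z_s:=\Omega_1\times\fU_s$.

Fix $t\le T$. A \emph{list} is a family $L=(L_i)_{i<\alpha}$ of finite measures on
$Z_{t+1}\times\dots\times Z_T$, indexed by a countable ordinal $\alpha$. Zero measures
are allowed, and $L\cat E$ denotes concatenation. A \emph{$t$-strategy} is a tuple
$H=(H_t,\dots,H_{T-1})$, where $H_s$ is a u.m.\ function of $(z_{t+1},\dots,z_s)$.
Given $f\in\fU_t$ and $x\in\R^{dt}$, its \emph{score} is the vector
\begin{equation}\label{eq:score}
J(H)_{i,s}=\int f_s(x,H_t,\dots,H_s)\,dL_i,\qquad i<\alpha,\quad t\le s\le T,
\end{equation}
where $f_t=f$ and $H_T$ is omitted. The coordinates are well-ordered first by $i$ and
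then by $s$. Two scores are compared at the first coordinate where they differ, and
we denote this order by $\preceq$.

We call $H$ \emph{optimal} for $(f,x,L)$ if $H_t\in M(f,x)$ and $J(H')\preceq J(H)$ for
all $t$-strategies $H'$. For $t=T$ the empty strategy is optimal. Let $D(f,x,L)$ be
the set of first actions $H_t$ of optimal strategies. Two facts are immediate.
\begin{enumerate}
\item[(O1)] A strategy that is optimal for $L\cat E$ is optimal for $L$. A strategy
that is optimal for both $L$ and $E$ is optimal for $L\cat E$.
\item[(O2)] Optimality is unaffected by multiplying entries by positive numbers,
deleting zero entries, or inserting copies of earlier entries.
\end{enumerate}

A measure $Q$ is \emph{compatible} with $f=f_t$ if, for $t\le s<T$, the conditional
law $Q_s$ of $z_{s+1}$ given $(z_{t+1},\dots,z_s)$ satisfies, $Q$-a.e.,
\begin{equation}\label{eq:compat}
\int f_{s+1}^+(y)\,dQ_s\ge f_s(y)\quad\text{for all }y\in\R^{d(s+1)}.
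\end{equation}
The triple $(f,x,L)$ is \emph{regular} if $f^+(x)>-\infty$ and all $L_i$ are compatible
with $f$. A \emph{disintegration} of $L$ consists of a finite measure $\mu$ on
$Z_{t+1}$ and u.m.\ kernels with $L_i=\mu(dz)\otimes L_i^z$ for all $i$.

\begin{proposition}\label{pr:lex}
Fix $t<T$ and a length $\alpha$. The regular triples form a Borel set, and on this set
the following hold.
\begin{enumerate}
\item[(i)] $D(f,x,L)$ is nonempty, compact and convex. It is a Borel function of
$(f,x,L)$ for the Hausdorff metric.
\item[(ii)] Take any disintegration of $L$. Suppose that $H_t\in D(f,x,L)$, and that
$(H_{t+1},\dots,H_{T-1})(z,\cdot)$ is optimal for $(f_{t+1},(x,H_t),L^z)$ for
$\mu$-a.e.\ $z$ with $L^z\ne0$. Then $H$ is optimal for $(f,x,L)$.
\end{enumerate}
\end{proposition}

\subsection{Proof of Proposition~\ref{pr:lex}}

We use two classical tools. First, conditional laws and Radon--Nikodym densities have
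versions that are jointly Borel in the measures and the point
\cite[Proposition 7.27]{BS}, \cite[Theorem V.58]{DM}. Second, a Borel set with compact
sections has a Borel projection, a Borel section map and a Borel selector
\cite[Theorem 28.8]{Kechris}. In particular, the maximum over such sections of a Borel
function that is upper-semicontinuous on each section is Borel.

Both sides of \eqref{eq:compat} are upper-semicontinuous in $y$, the left one by
Fatou's lemma. So \eqref{eq:compat} can be tested by comparing their maxima over
closed rational balls, and regularity is a Borel condition.

Fix summable weights $c_i>0$, and let $\mu_L$ be the first marginal of
$\sum_i c_iL_i/(1+|L_i|)$. There is a disintegration over $\mu_L$ with
$(L,z)\mapsto L^z$ Borel. Any other disintegration differs from it, a.e.\ on the set
where its kernels do not all vanish, by a positive factor that does not depend on $i$.
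By (O2), it suffices to prove (ii) for $\mu_L$.

We show by backward induction on $t$ that regular triples admit an optimal strategy
that is jointly Borel in the triple and the path, and that the optimal score
$V_t(f,x,L)$ is Borel and has two further properties.
\begin{enumerate}
\item[(a)] $V_t(f,x,L)_{i,s}\ge|L_i|f^+(x)$, with equality for $s=t$.
\item[(b)] Fix $f$ and $L$. Let $x_n\to x$ and $f^+(x_n)\to f^+(x)$, all these values
being finite. If $V_t(x_n)_\delta\to V_t(x)_\delta$ for all coordinates
$\delta<\gamma$, then $\limsup_nV_t(x_n)_\gamma\le V_t(x)_\gamma$.
\end{enumerate}
For $t=T$ the score is $(|L_i|f(x))_i$, and all claims are clear. Let $t<T$.

\textsc{Step 1:} \emph{Integration.}
Let $f(y)>-\infty$. By compatibility, $(f_{t+1},y,L^z)$ is regular for $\mu_L$-a.e.\ $z$.
Define
\[
W(y)_{i,t}=|L_i|f(y),\qquad
W(y)_{i,s}=\int V_{t+1}(f_{t+1},y,L^z)_{i,s}\,\mu_L(dz)\quad(s>t).
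\]
This is Borel in $(f,y,L)$. By (a) and \eqref{eq:compat}, $|L_i|f(y)\le W(y)_{i,s}\le0$.

We claim that $W$ satisfies (b), with $f$ in place of $f^+$. Let $y_n\to y$ and
$f(y_n)\to f(y)$, all values being finite. The coordinates with $s=t$ converge. For the
others, denote the integrands at $y_n$ and $y$ by $v^n_\delta$ and $v_\delta$.

Consider $\delta=(i,s)$, and suppose that the integrands of all earlier coordinates
converge in measure. There are countably many, so every subsequence has a further
subsequence along which they all converge a.e. Along it, $\limsup_n v^n_\delta\le
v_\delta$ a.e. This is trivial where $L_i^z=0$. If $s=t+1$, it follows from the
upper-semicontinuity of $f_{t+1}^+$. In the remaining case, convergence of the
coordinate $(i,t+1)$ gives $f^+_{t+1}(y_n)\to f^+_{t+1}(y)$, so (b) applies at time
$t+1$.

Since $(v^n_\delta-v_\delta)^+\le|v_\delta|$, we get $(v^n_\delta-v_\delta)^+\to0$ in
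$L^1(\mu_L)$. Hence $\limsup_nW(y_n)_\delta\le W(y)_\delta$. If in addition
$W(y_n)_\delta\to W(y)_\delta$, then $v^n_\delta\to v_\delta$ in $L^1(\mu_L)$.
Transfinite induction on $\delta\le\gamma$ proves the claim.

\textsc{Step 2:} \emph{Maximization.}
Starting from $M(f,x)$, maximize the coordinates of $h\mapsto W(x,h)$ one after
another, taking intersections at limit stages. By Step 1, each coordinate is
upper-semicontinuous on the set left by its predecessors. All these sets are
therefore nonempty and compact, and by induction their graphs are Borel. Let $D'$ be
the final set, and let $V_t(f,x,L)$ be the common value of $W(x,h)$ on $D'$. Then $V_t$
is Borel and satisfies (a).

To prove (b), choose $h_n$ in the final set for $x_n$. By \eqref{eq:level}, we may
pass to a subsequence that realizes the $\limsup$ and satisfies $h_n\to h$.
Upper-semicontinuity gives $h\in M(f,x)$ and $f(x_n,h_n)\to f(x,h)$. Let
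$\delta\le\gamma$, and suppose that $W(x,h)$ and $V_t(x)$ agree before $\delta$. Step 1
and the maximality of $V_t(x)$ give
\[
\limsup_nV_t(x_n)_\delta\le W(x,h)_\delta\le V_t(x)_\delta .
\]
For $\delta<\gamma$ both inequalities are equalities, so the induction continues. For
$\delta=\gamma$ we obtain (b).

\textsc{Step 3:} \emph{Verification.}
Let $H$ be a $t$-strategy. If $H_t\notin M(f,x)$, then $J(H)\preceq V_t$: either all
$L_i$ vanish, or $J(H)$ is smaller at $(i,t)$ for the first nonzero $L_i$.

Let $H_t\in M(f,x)$. For $s>t$, the coordinates of $J(H)$ are the $\mu_L$-integrals of
the scores $J^z$ of the continuations of $H$. We know that
$J^z\preceq V_{t+1}(f_{t+1},(x,H_t),L^z)$ a.e. Consider the first coordinate, if any,
at which these vectors differ on a set of positive measure. There the left side is
a.e.\ at most the right side, which is integrable, so its integral is strictly smaller.
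Thus
\[
J(H)\preceq W(x,H_t)\preceq V_t(f,x,L).
\]
The first relation is an equality if a.e.\ continuation is optimal. The second is an
equality exactly when $H_t\in D'$. A Borel selector of $D'$, followed by the strategies
from the induction hypothesis, attains $V_t$. So $V_t$ is the optimal score,
$D=D'$, and (ii) holds.

Finally, every coordinate of $J$ is concave in $H$. Convex combinations of optimal
strategies are therefore optimal, and $D$ is convex. \qed

\section{Multi-Period Model}\label{sec:multi}

Let Assumption~\ref{ass} hold. After subtracting a constant we have $\Psi\le0$. Put
\[
K_t(\omega^t)=\{h\in\R^d\mid\Phi_t^\infty(\omega^t,0,h)\ge0\}.
\]
We take three facts from \cite[Section 5]{NS}.
\begin{enumerate}
\item[(F1)] The functions $\Phi_t$ and $\Psi_t$ satisfy (1)--(4) of
Assumption~\ref{ass}, and $K_t$ is q.s.\ a linear space (Proposition 5.8 and Lemmas 5.9
and 5.10 there).
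\item[(F2)] For $H\in\cH$ and $P\in\fP$, the number $E^P[\Phi_t(H^{t+1})]$ is the infimum
of $E^{P'}[\Psi_{t+1}(H^{t+1})]$ over all $P'\in\fP$ that agree with $P$ on $\cF_t$
(Lemma 5.13 there, after integration).
\item[(F3)] For every u.m.\ selection $k$ of $K_t$ there is $Y\in\cK$ with $Y_s=0$ for
$s<t$ and $Y_t=k$ (the observation after Definition 5.4 there, followed by Steps 1 and
2 in the proof of Proposition 5.7).
\end{enumerate}

We first remove the redundant directions. Where $K_t(\omega^t)$ is linear, let
$\pi_t(\omega^t)$ be the orthogonal projection onto it, and set
\[
F_t(\omega^t,x,h)=\Phi_t(\omega^t,x,h)-|\pi_t(\omega^t)h| .
\]
Elsewhere set $\pi_t=0$ and $F_t\equiv-\infty$. Let $F_T=\Psi$, and write
$\varphi_t(\omega^t)=F_t(\omega^t,\cdot)$.

\begin{lemma}\label{le:F}
\begin{enumerate}
\item[(i)] We have $\varphi_t(\omega^t)\in\fU_t$. If $K_t(\omega^t)$ is linear, then
$\varphi_t(\omega^t)^+=\Psi_t(\omega^t,\cdot)$.
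\item[(ii)] The map $\varphi_t$ is measurable for the $\sigma$-field $\cA$ generated by
the analytic sets. It is Borel if $\Phi_t$ is Borel or, for $t=T$, if $\Psi$ is.
\item[(iii)] For every $H\in\cH$ there is $H'\in\cH$ such that $\Psi(H')=\Psi(H)$ q.s.\
and $\pi_tH'_t=0$ for all $t$.
\end{enumerate}
\end{lemma}

Next we define the priors available at a node. For a probability measure $P$ on
$\Omega_1^{T-t}$, write $P=p(dw)\otimes P^w$ with $(P,w)\mapsto P^w$ Borel. Let $\fQ_T$
consist of the unit mass. For $t<T$, let $P\in\fQ_t(\omega^t)$ mean that
\begin{equation}\label{eq:Q}
K_t(\omega^t)\text{ is linear},\quad p\in\fP_t(\omega^t),\quad
P^w\in\fQ_{t+1}(\omega^t,w)\text{ for }p\text{-a.e.\ }w.
\end{equation}
Without the first condition, this recursion defines sets $\fP(t,\omega^t)$ with analytic
graph \cite[Proposition 7.48]{BS}. The set $\fQ_t(\omega^t)$ consists of those members
of $\fP(t,\omega^t)$ under which $K_t,\dots,K_{T-1}$ are a.s.\ linear. Kernels can be
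corrected on null sets by u.m.\ selectors of the $\fP_s$, so (F1) gives $\fQ_0=\fP$.

A \emph{state} at time $t$ is a triple $\sigma=(\omega^t,x,L)$ such that
$\fQ_t(\omega^t)\neq\emptyset$, $\Psi_t(\omega^t,x)>-\infty$, and $L$ is a list of
nonnegative multiples of elements of $\fQ_t(\omega^t)$. Scores, optimal strategies and
the set $D(\sigma)$ are defined as in Section~\ref{sec:lex}, with $F_s$ in place of
$f_s$ and with strategies depending on $\omega_{t+1},\omega_{t+2},\dots$ only.

To apply Proposition~\ref{pr:lex}, let $\bar Q$ be the image of a measure $Q$ on
$\Omega_1^{T-t}$ under
\[
(\omega_s)_{s>t}\mapsto(\omega_s,\varphi_s(\omega^s))_{s>t},
\]
where $\omega^t$ is held fixed. If $P\in\fQ_t(\omega^t)$, then $\bar P$ is compatible
with $\varphi_t(\omega^t)$. This follows from Lemma~\ref{le:F}(i), the definition of
$\Phi_s$, and $F_s\le\Phi_s$. Hence $(\varphi_t(\omega^t),x,\bar L)$ is regular for
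every state. The displayed map is u.m.\ and adapted, and it retains the coordinates
$\omega_s$. So strategies pass in both directions with the same score and first action.
Consequently
\[
D(\sigma)=D(\varphi_t(\omega^t),x,\bar L),
\]
and Proposition~\ref{pr:lex}(ii) holds for states. The following lemma is the only
place where (B) or (M) is used.

\begin{lemma}\label{le:select}
Assume {\rm(B)} or {\rm(M)}, and let $1\le t<T$. Fix a countable ordinal $\beta$ and a
Borel set $\mathfrak B$ of triples $(f,y,E')$, where $f\in\fU_t$, $y$ lies in a standard
Borel space, and $E'$ is a list of length $\beta$ on $Z_{t+1}\times\dots\times Z_T$.
Consider the pairs $(\omega^t,y)$ for which some $E\in\fQ_t(\omega^t)^\beta$ satisfies
$(\varphi_t(\omega^t),y,\bar E)\in\mathfrak B$. They form a u.m.\ set, and on this set
$E$ can be chosen as a u.m.\ function.

Moreover, the map $(\omega^t,Q)\mapsto\bar Q$, the graph of $\fQ_t$, and the set of
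states with lists of a given length are u.m.
\end{lemma}

The next proposition is the core of the argument.

\begin{proposition}\label{pr:rule}
Assume {\rm(B)} or {\rm(M)}. For every $t\le T$ and every countable ordinal $\alpha$
there is a countable successor ordinal $\tau_t(\alpha)$ with the following property. To
each state $\sigma=(\omega^t,x,L)$ with $L$ of length $\alpha$ one can assign a
$t$-strategy $H^\sigma$, and to each $P\in\fQ_t(\omega^t)$ a list $E(\sigma,P)$, such
that:
\begin{enumerate}
\item[(i)] $E(\sigma,P)$ has length $\tau_t(\alpha)$, its entries belong to
$\fQ_t(\omega^t)$, and its last entry is $P$;
\item[(ii)] $H^\sigma$ is optimal for $L$ and for $E(\sigma,P)$;
\item[(iii)] $F_s(x,H^\sigma_t,\dots,H^\sigma_s)=\Psi_s(x,H^\sigma_t,\dots,H^\sigma_{s-1})$
holds $P$-a.s.\ for $t\le s<T$;
\item[(iv)] if $t\ge1$, then $H^\sigma$ is jointly u.m.\ in $\sigma$ and the path, and
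$E$ is u.m.\ in $(\sigma,P)$.
\end{enumerate}
\end{proposition}

The essential point is that $H^\sigma$ does not depend on $P$.

\subsection{Proofs of Lemmas~\ref{le:F}, \ref{le:select} and Proposition~\ref{pr:rule}}

\begin{proof}[Proof of Lemma~\ref{le:F}]
(i) Only the case where $t<T$ and $K_t(\omega^t)$ is linear needs an argument. Since
$\Phi_t^\infty\le0$, the inequality $F_t^\infty(0,h)\ge0$ forces $h\in K_t$ and
$\pi_th=0$, hence $h=0$. The closed convex sets in \eqref{eq:level} thus have no
direction of recession and are bounded \cite[Theorem 8.4]{Rock}. Moreover, $\Phi_t$ is
invariant under translation by $\{0\}\times K_t$ \cite[Corollary 8.6.1]{Rock}. So
$\varphi_t^+=\sup_h\Phi_t$. This function is upper-semicontinuous and therefore equals
$\Psi_t$.

(ii) The function $\Phi_t$ is concave and upper-semicontinuous in $x$, its domain has
interior points, and $\Phi_t(\cdot,x)$ is $\cA$-measurable. By
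\cite[Proposition 14.39]{RW} it is an $\cA$-normal integrand, which means that its
hypograph is Effros measurable. The same holds for $\Psi$. The calculus of
\cite[Chapter 14]{RW} is valid over any measurable space. It shows that
$\Phi_t^\infty$, $K_t$, the set $\{K_t=-K_t\}$, $\pi_t$ and the hypograph of $F_t$ are
measurable. For Borel data, the same argument works with the Borel $\sigma$-field.

(iii) Apply (F3) with $k=\pi_tH_t$. Since $\pm Y\in\cK$, we have $\Psi(H-Y)=\Psi(H)$
q.s. Replace $H$ by $H-Y$, successively for $t=0,\dots,T-1$. Each step leaves the earlier
coordinates unchanged.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:select}]
For analytic $C\subseteq\Omega$, the map $(\omega^t,Q)\mapsto Q(C_{\omega^t})$ is
$\cA$-measurable \cite[Proposition 7.48]{BS}. By the $\pi$-$\lambda$ theorem, this extends
to all $C\in\cA$. Hence $(\omega^t,Q)\mapsto\bar Q$ is $\cA$-measurable. Under (B) it is
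Borel, because it only involves the maps $\varphi_s$ with $s\ge t+1\ge2$.

The cone $K_s$ is linear exactly when $\varphi_s\not\equiv-\infty$. Thus the graph of
$\fQ_t$ belongs to $\cA$. Consider the set of all $(\omega^t,f,y,E)$ such that
$(f,y,\bar E)\in\mathfrak B$, $f\not\equiv-\infty$, and for every $j<\beta$,
\[
E_j\in\fP(t,\omega^t)\quad\text{and}\quad
\bar E_j[f_s\not\equiv-\infty\text{ for all }s>t]=1 .
\]
Under (B) this set is analytic. By the Jankov--von Neumann theorem
\cite[Proposition 7.49]{BS}, it has a u.m.\ projection and a u.m.\ selector $E$.

In general the set belongs to $\cA$, so it is $\SP$. By Kond\^o's theorem
\cite[Corollary 38.7]{Kechris}, it has a selector with $\SP$ graph. The domain of this
selector and its preimages of Borel sets are $\SP$. Under (M) all $\SP$ sets are u.m.,
by the isomorphism theorem for measures \cite[Theorem 17.41]{Kechris}.

In both cases it remains to substitute $f=\varphi_t(\omega^t)$. Taking $\beta=1$ and
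letting $\mathfrak B$ be the whole space shows that $\{\fQ_t\ne\emptyset\}$ is u.m.
Hence so is the set of states.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:rule}]
We use backward induction on $t$, for all $\alpha$ simultaneously. For $t=T$, take
$\tau_T(\alpha)=1$ and $E(\sigma,P)=(P)$. Let $t<T$, and fix a state
$\sigma=(\omega^t,x,L)$. We write $D(L')$ for $D(\omega^t,x,L')$.

Let $\st(D)$ denote the Steiner point of a nonempty compact convex set $D\subseteq\R^d$.
It lies in the relative interior of $D$ and is continuous for the Hausdorff metric
\cite[Section 1.7]{Schneider}.

\textsc{Step 1:} \emph{Extending the list.}
The stages of the construction are the pairs $k=(r,n)\in\{0,\dots,d\}\times\N_0$, in
lexicographic order. We call $r$ the round and write $k+1=(r,n+1)$. Define
\[
\alpha_{(0,0)}=\alpha,\qquad \alpha_{k+1}=\alpha_k+\tau_{t+1}(\alpha_k),\qquad
\alpha_{(r+1,0)}=\sup_n\alpha_{(r,n)},
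\]
and put $\tau_t(\alpha)=(\sup_k\alpha_k)+1$. These ordinals are countable and do not
depend on $\sigma$.

We construct lists $L(k)$ of length $\alpha_k$, starting from $L(0,0)=L$. At stage $k$,
ask whether there is a list $E$ of length $\tau_{t+1}(\alpha_k)$, with entries in
$\fQ_t(\omega^t)$, such that
\begin{equation}\label{eq:cut}
\st\big(D(L(k))\big)\notin D\big(L(k)\cat E\big).
\end{equation}
If so, choose one and put $L(k+1)=L(k)\cat E$. If not, stop. If round $r$ never stops,
let $L(r+1,0)$ be the union of its lists.

\textsc{Step 2:} \emph{The construction stops.}
Suppose that round $r$ never stops. By (O1), the sets $D_n=D(L(r,n))$ decrease. They
converge in the Hausdorff metric to their intersection $D_\infty$, which contains
$D(L(r+1,0))$. If $\dim D_\infty=\dim D_0$, then all $D_n$ have the same affine hull as
$D_\infty$. Since $\st(D_n)$ converges to a relative interior point of $D_\infty$, we get
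$\st(D_n)\in D_\infty\subseteq D_{n+1}$ for large $n$. This contradicts \eqref{eq:cut}.

So every completed round lowers the dimension, and at most $d$ rounds are completed. Let
$k$ be the stopping stage, and put $L_*=L(k)$ and $h=\st(D(L_*))$. Then
\begin{equation}\label{eq:stable}
h\in D(L_*\cat E)\quad\text{for all }E\in\fQ_t(\omega^t)^{\tau_{t+1}(\alpha_k)} .
\end{equation}
Also, $h\in D(L_*)$ gives $F_t(\omega^t,x,h)=\Psi_t(\omega^t,x)>-\infty$.

\textsc{Step 3:} \emph{The strategy.}
As in Section~\ref{sec:lex}, disintegrate $L_*=\mu(dw)\otimes L_*^w$ in a jointly Borel
way, where $\mu$ is a mixture of the first marginals. Replace by zero every entry of
$L_*^w$ that is not a multiple of an element of $\fQ_{t+1}(\omega^t,w)$. By \eqref{eq:Q},
this changes $L_*^w$ only on a $\mu$-null set. Put
\[
\sigma(w)=\big((\omega^t,w),(x,h),L_*^w\big).
\]
Let $H^\sigma_t=h$. After $w$, continue with the strategy $H^{\sigma(w)}$ given by the
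induction hypothesis for length $\alpha_k$ if $\sigma(w)$ is a state, and with zero
otherwise.

Let $P=p\otimes P^w\in\fQ_t(\omega^t)$. Then $P^w\in\fQ_{t+1}(\omega^t,w)$ for
$p$-a.e.\ $w$, and
\[
E^p[\Psi_{t+1}(\omega^t,\cdot\,,x,h)]\ge F_t(\omega^t,x,h)>-\infty .
\]
So $\sigma(w)$ is a state for $p$-a.e.\ $w$. Applying this to the normalized nonzero
entries of $L_*$ shows that it is also a state for $\mu$-a.e.\ $w$. Property (iii) now
follows from Step 2 and the induction hypothesis.

\textsc{Step 4:} \emph{The list for $P$.}
For $p$-a.e.\ $w$, the induction hypothesis provides the list $E^w=E(\sigma(w),P^w)$.
Define
\[
E_j=p(dw)\otimes E^w_j,\qquad j<\tau_{t+1}(\alpha_k).
\]
By \eqref{eq:Q} these measures belong to $\fQ_t(\omega^t)$, and the last one is $P$. By
\eqref{eq:stable}, $h\in D(L_*\cat E)$.

With $\rho=d\mu/d(\mu+p)$, a disintegration of $L_*\cat E$ over $\mu+p$ is given by
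\[
\big(\rho(w)L_*^w\big)\cat\big((1-\rho(w))E^w\big).
\]
The strategy $H^{\sigma(w)}$ is optimal for $L_*^w$ a.e.\ on $\{\rho>0\}$, and for $E^w$
a.e.\ on $\{\rho<1\}$. By (O1) and (O2), it is optimal for the displayed list
$(\mu+p)$-a.e. Proposition~\ref{pr:lex}(ii) shows that $H^\sigma$ is optimal for
$L_*\cat E$. Since $\fQ_t(\omega^t)\ne\emptyset$ and $L$ is an initial segment of $L_*$,
it follows that $H^\sigma$ is optimal for $L$.

Extend $L_*\cat E$ to length $\tau_t(\alpha)$ by copies of $P$. Then replace every zero
entry by the next nonzero one, and normalize all entries. Call the result $E(\sigma,P)$.
By (O2), it satisfies (i) and (ii).

\textsc{Step 5:} \emph{Measurability.}
Let $t\ge1$. By Proposition~\ref{pr:lex}(i), \eqref{eq:cut} is a Borel condition on
$\varphi_t(\omega^t)$, $y=(x,\overline{L(k)})$ and $\bar E$. We make the choices in Step 1
with Lemma~\ref{le:select}. There are countably many stages, so the stopping stage, the
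list $L_*$ and the action $h$ are u.m.\ in $\sigma$. On each of the countably many sets
where the stopping stage is constant, Steps 3 and 4 only compose and integrate u.m.\
maps. This proves (iv).
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and \ref{thm:sharp}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $\fQ_0=\fP$ and $\Psi_0>-\infty$, so the empty list defines a state $\sigma$ at
time $0$. Let $\wH=H^\sigma$. Since $F_s\le\Phi_s\le\Psi_s$,
Proposition~\ref{pr:rule}(iii) gives \eqref{eq:bellman}.

For $H\in\cH$, $P\in\fP$ and $s<T$, put
\[
R^P_s(H)=\inf\big\{E^{P'}[\Psi(H)]\ \big|\ P'\in\fP,\ P'=P\text{ on }\cF_s\big\}.
\]
Repeated use of (F2) and of $\Psi_t\ge\Phi_t$ yields
\begin{equation}\label{eq:upper}
R^P_s(H)\le E^P[\Phi_s(H^{s+1})].
\end{equation}
By (F2) and \eqref{eq:bellman}, $E^{P'}[\Psi_t(\wH^t)]$ is nondecreasing in $t$ for every
$P'\in\fP$. Hence
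\begin{equation}\label{eq:lower}
R^P_s(\wH)\ge E^P[\Psi_s(\wH^s)]=E^P[F_s(\wH^{s+1})].
\end{equation}
For $s=0$ these inequalities give $R_0^P(H)\le\Psi_0\le R_0^P(\wH)$, so $\wH$ is a
maximizer.

Now suppose that $E^P[\Psi(H)]\ge E^P[\Psi(\wH)]$ for all $P\in\fP$. By
Lemma~\ref{le:F}(iii) and (F1), we may assume that $F_s(H^{s+1})=\Phi_s(H^{s+1})$ q.s.
Then \eqref{eq:upper} and \eqref{eq:lower} give, for all $P\in\fP$ and $s<T$,
\[
E^P[F_s(H^{s+1})]\ge R^P_s(H)\ge R^P_s(\wH)\ge E^P[F_s(\wH^{s+1})].
\]
For $s=T$, the corresponding inequality between the outer terms is our hypothesis. Thus,
for every list of elements of $\fP$, each coordinate of $J(H)$ is at least the
corresponding coordinate of $J(\wH)$.

Fix $P\in\fP$ and take the list $E(\sigma,P)$. Since $\wH$ is optimal for it, the two
scores coincide. Their last coordinates are $E^P[\Psi(H)]$ and $E^P[\Psi(\wH)]$. As $P$
was arbitrary, $\wH$ is undominated.
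\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Take the sets $A$ and $B$ from Lemma~\ref{le:sep}, and a market in
Example~\ref{ex:market} that produces them. If (M) holds, Theorem~\ref{thm:main} provides
an undominated maximizer. Conversely, let $H$ be an undominated maximizer. By
Lemma~\ref{le:forced}, the u.m.\ set $\{u\in(0,1]\mid H_1(u)\ge1\}$ contains $A$ and is
disjoint from $B$. Hence (M) holds.
\end{proof}

\appendix
\section{Appendix}

The following lemma adapts Sierpi\'nski's classical Fubini argument for well-orderings.
We use two standard facts \cite[Section 34.B and Theorems 37.7, 38.4]{Kechris}. First,
there is a $\SP$ set $U\subseteq2^\N\times[0,1]$ whose sections $U_y$ run through all
$\SP$ subsets of $[0,1]$. Second, there is an ordinal-valued map $\varrho$ on $U$,
extended by $\infty$ outside $U$, for which both relations
\[
v\in U\text{ and }\varrho(v)\le\varrho(v'),\qquad\qquad\varrho(v')<\varrho(v)
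\]
are $\SP$.

\begin{lemma}\label{le:sep}
There are disjoint $\SP$ sets $A,B\subseteq(0,1]$ such that {\rm(M)} holds whenever some
u.m.\ set contains $A$ and is disjoint from $B$.
\end{lemma}

\begin{proof}
By Borel isomorphism, we may work in $2^\N\times[0,1]^2$. Put
\begin{align*}
A&=\{(y,r,r')\mid r\in U_y,\ \varrho(y,r)\le\varrho(y,r')\},\\
B&=\{(y,r,r')\mid\varrho(y,r')<\varrho(y,r)\}.
\end{align*}
Let $C\supseteq A$ be u.m.\ and disjoint from $B$, and denote Lebesgue measure by $m$.
Removing a Borel subset of maximal measure from a $\SP$ set leaves a $\SP$ set of inner
measure zero. So it suffices to show that every such set $X=U_y$ is null.

If $r\in X$ or $r'\in X$, then $(y,r,r')\in A\cup B$. For $u\in X$, the sets
\[
\{r\mid(y,r,u)\in C\}\quad\text{and}\quad\{r'\mid(y,u,r')\notin C\}
\]
are therefore sections of $A$ and of $B$, respectively, and both are contained in $X$.
They are measurable, hence null.

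Let $X'$ be the set of all $u\in[0,1]$ for which both sets are null. It is measurable and
contains $X$. Computing the measure of $C_y\cap(X'\times X')$ in the two orders of
integration gives $0=m(X')^2$. Hence $X$ is null.
\end{proof}

\end{document}
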